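\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\pf}{p_{\rm find}}
\newcommand{\pc}{p_{\rm conf}}
\newcommand{\pa}{p_{\rm a}}
\newcommand{\po}{p_{\rm o}}

\title{The Exact Price of a Hidden-Event Decision:\\ Optimal Mixtures of Audits and Verification}
\author{Claude}
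\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that must certify a decision can pay to inspect the hidden facts behind it or pay to check its result.
\citet{wang2026} studied this choice for an outcome that multiplies $k$ noisy parities, each on at most $s$ of $L$
reports, and showed that audits can be exponentially cheaper than verification. The upper and lower bounds there can
differ by a factor $k$, and the lower bound concerns one singleton cue at constant confidence. We determine the optimal
charge, including its leading constant, for arbitrary prices and reliability bounds. It is the value of an explicit
linear program plus one verification. The relative error vanishes, uniformly in prices and reliabilities, whenever the
error probability $\delta$ tends to zero and $\log(2ks)=o(\log L+\log(1/\delta)/(ks))$. For all $L\ge(ks)^2$ we also
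give a closed form that is tight up to absolute constants. It shows that finding the cues and confirming them have
different crossover prices, and that mixing the two channels can beat both of Wang's routes by a factor exponential in
$k$. If the reliability bound is unknown, the optimal order is attainable up to an iterated logarithm, but the optimal
constant is not.
\end{abstract}

\section{Introduction}\label{sec:intro}

A composite system can be tested in parts or as a whole. An engineer can run unit tests or an acceptance test, and a
laboratory can assay each reagent or validate the finished protocol. The two kinds of test interact, because once some
parts have been inspected, a test of the whole becomes a cleaner test of the rest. A budget should therefore be divided
among all combinations of tests.

\citet{wang2026} introduced a model in which this division can be studied. A decision is correct when it matches the
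signed product of $k$ hidden events. Each event is a noisy parity of a few of $L$ reports, with reliability at least
$\gamma$. An episode costs $c_0$, an audit of one event costs $c_a$, and a verification of the outcome costs $c_v$. The
learner must return the optimal policy with probability $1-\delta$.

\paragraph{Two routes and the gap between the bounds.}
Put $\pa=(c_0+kc_a)\gamma^{-2}$ and $\po=(c_0+c_v)\gamma^{-2k}$. For singleton cues, and up to iterated logarithms,
Wang's route that audits every event costs $O(\pa\log(L/\delta)+c_v)$, and the route that only verifies costs
$O(\po(k\log L+\log(1/\delta)))$. The accompanying lower bound has order
$\min\{(c_0+c_a)\gamma^{-2},\po\}\log(L-k+1)$. This proves an exponential separation. It leaves open the factor $k$,
the dependence on $\delta$ and on the cue size, and whether either route is optimal.

\paragraph{Contributions.}
\begin{enumerate}
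\item \emph{An exact cost law} (\S\ref{sec:law}). The optimal charge is the value of a linear program over audit sets,
plus $c_v$, with a non-asymptotic relative error that depends on no price and no reliability
(Theorem~\ref{thm:main}). The number of events and the cue size may grow with $L$.
\item \emph{A matching learner} (\S\ref{sec:learner}). The price per unit of verified signal is log-submodular. This
gives nearly optimal plans a layered form, which lets the learner avoid paying for the ways of assigning cues to events.
\item \emph{Lower bounds at positive regret} (\S\ref{sec:tol}). Up to an absolute constant, the law also holds at the
regret target of Wang's lower bound (Theorem~\ref{thm:tol}).
\item \emph{A closed form and the limits of adaptation} (\S\ref{sec:cons}). We solve the program up to absolute
constants (Theorem~\ref{thm:closed}) and show what remains attainable when $\gamma$ is unknown
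(Theorem~\ref{thm:adapt}).
\end{enumerate}

\paragraph{Results in brief.}
With equal prices, cues of size at most $s$, and $L\ge(ks)^2$, the optimal charge is
\[
\Theta\big(\min\{\pa,k\po\}\,s\log L+\min\{\pa,\po\}\log(1/\delta)+c_v\big).
\]
The missing factor $k$ thus belongs in the lower bound. When $\po<\pa<k\po$, the cues should be found by audits and
confirmed by verification, which can save a factor $\sqrt k$ over both routes. With unequal prices the saving can be
exponential in $k$. When $c_v\ge kc_a$, the optimal charge is asymptotic to
$(c_0+kc_a)(s\log L+\log(1/\delta))/\psi(\gamma)+c_v$, where $\psi(\gamma)$ is the capacity of a binary symmetric
channel with correlation $\gamma$.

\paragraph{Organization.}
Earlier work is discussed in Section~\ref{sec:related} and the model is set out in Section~\ref{sec:model}.
Section~\ref{sec:cost} states the law and the learner, Section~\ref{sec:cons} draws consequences, and
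Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app} contains all proofs.

\section{Related work}\label{sec:related}

\paragraph{Priced audits and verification.}
The model and the best bounds we know for it are those of \citet[Sections 5--6]{wang2026}. We reuse three ideas from
that paper: decoding cues by empirical correlation, comparing with a world in which an event is a fair coin, and
flipping the polarity to show that verification is needed. Wang also finds an exact constant for a fixed finite family
of known laws as $\delta\to0$. That limit discards the cost of searching among many cue sets, which our law retains.

\paragraph{Identification with costs.}
Optimizing a design against alternatives goes back to \citet{chernoff1959}. Sharp small-$\delta$ constants are known
for best-arm identification \citep{garivier2016}, multiple correct answers \citep{degenne2019}, and priced samples
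\citep{kanarios2024}. \citet{ham2026} optimally mix cheap and exact labels in a test of two hypotheses.
\citet{naghshvar2013} study active testing with a growing number of hypotheses whose laws are known.

\paragraph{Support recovery and feedback coding.}
One information inequality per subset of unknowns is the familiar form of multiple-access capacity regions and of limits
on support recovery \citep{aksoylar2014,scarlett2017}. Decoding when log-likelihood ratios cross thresholds is standard
for stop-feedback codes \citep{polyanskiy2011}, including those with several senders \citep{truong2018}, and for $k=1$
our formula has the usual form of their expected length. Repeating after an inconclusive block follows
\citet{forney1968}, and the distinction between search and confirmation follows \citet{burnashev1976} and
\citet{yamamoto1979}. Unknown channels are treated by \citet{tchamkerten2006} and, with channel selection, by
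\citet{yavas2026}. We borrow these tools. In our problem the receiver buys one of $2^{k+1}$ channels in each episode,
needs only the union of the cue sets, and must keep its overhead small uniformly in $k$ and in the prices.

\paragraph{Process versus outcome supervision.}
\citet{altabaa2025} quantify the statistical value of intermediate labels, and \citet{emadi2026} places checkpoints in a
chain whose signal decays with depth. Those results concern sample sizes in other models and do not give the charge of
an optimal priced mixture.

\section{The hidden-event class and its evidence channels}\label{sec:model}

We work in the setting of Wang's lower bound and separation: the deployed policy buys no audits, the verifier is exact,
and the free proxy is uninformative, so we omit it. Throughout, $L\ge3$, $L>ks$, $0<\delta\le\frac14$, logarithms are
natural, and all constants in $O$, $\Omega$, and $\Theta$ are absolute.

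\subsection{Worlds and charges}

\begin{definition}[Hidden-event worlds; \citealp{wang2026}]
A world $M$ consists of disjoint cue sets $S_1,\dots,S_k\subseteq[L]$ with $1\le|S_j|\le s$, reliabilities
$\mu^M\in(0,1]^k$, and a polarity $\sigma\in\{\pm1\}$. Each episode draws a uniform $X\in\{\pm1\}^L$ and independent
signs $N_j$ of mean $\mu_j^M$. The events are $E_j=\chi_{S_j}(X)N_j$, where $\chi_S(X)=\prod_{i\in S}X_i$. The learner
pays $c_0>0$ and sees $X$. It may then adaptively audit events, paying $c_j\ge0$ to see $E_j$. It plays $a\in\{\pm1\}$
and may finally pay $c_v\ge0$ to see $Y=\one\{a=\sigma\prod_jE_j\}$.
\end{definition}

A learner stops after $\tau$ episodes, having paid a total charge $C$, and returns a possibly randomized policy
$\hat\pi$ that maps $X$ to an action. Write $S(F)=\bigcup_{j\in F}S_j$ and $T=S([k])$. A policy with conditional mean
action $f(X)$ has regret
\begin{equation}\label{eq:reg}
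\Reg_M=\tfrac12\big(1-\sigma\,\E[f\chi_T]\big)\prod_j\mu_j^M,
\end{equation}
so the only optimal policy is $a=\sigma\chi_T(X)$.

\begin{definition}[Optimal charge]
A learner is \emph{sound} if $\Prb_M\{\tau<\infty,\ \Reg_M(\hat\pi)>0\}\le\delta$ in every world. For a \emph{forecast}
$\mu\in(0,1]^k$, let $\cM_\mu$ be the set of worlds with $\mu^M\ge\mu$ coordinatewise, and
\[
C^\star(\mu)=\inf_{\text{sound learners}}\ \sup_{M\in\cM_\mu}\E_M[C].
\]
\end{definition}

The forecast determines where the charge is measured. The certificate must be valid even when the forecast is wrong, as
it is for both of Wang's routes. For $\mu=\gamma\one$, the set $\cM_\mu$ is Wang's class $\cM(L,k,s,\gamma)$.

\subsection{Designs, probes, and plans}

The \emph{design} $D=(A,v)$ of an episode is its audit set and its verification indicator. It has price
$c(D)=c_0+\sum_{j\in A}c_j+vc_v$. It supplies an \emph{audit probe} $q=\{j\}$ with value $W_q=E_j$ for each $j\in A$.
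If $v=1$ and $A\ne[k]$, it also supplies a \emph{residual probe} $q=[k]\setminus A$ with value
$W_q=(2Y-1)a\prod_{j\in A}E_j$. We distinguish the two kinds even when their sets agree. The probes of an episode are
disjoint, and
\[
W_q=\sigma_q\,\chi_{S(q)}(X)\,N_q,\qquad N_q=\prod_{j\in q}N_j,
\]
with $\sigma_q=1$ for an audit probe and $\sigma_q=\sigma$ for a residual probe. The design $([k],1)$ reveals $\sigma$.

Let $g_q=\prod_{j\in q}\mu_j$, $g=g_{[k]}$, and $\psi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$. The information that
$D$ carries about a set $U$ of events is
\[
I_D(U)=\sum_{\text{probes $q$ of $D$}:\ q\cap U\ne\varnothing}\psi(g_q).
\]
A \emph{plan} $x$ gives each design a weight $x_D\ge0$. We put $c(x)=\sum_Dx_Dc(D)$ and $I_x(U)=\sum_Dx_DI_D(U)$.
For nonempty $F\subseteq[k]$, the design with residual probe $F$ has price $P(F)=c_0+c_v+\sum_{j\notin F}c_j$. The
prices per unit of squared signal are
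\[
\alpha_j=\frac{c_j}{\mu_j^2},\qquad \phi(F)=\frac{P(F)}{g_F^2},\qquad
\rho_j=\min_{F\ni j}\phi(F),\qquad r_j=\min\{\alpha_j,\rho_j\}.
\]

\section{The cost of certification}\label{sec:cost}

\subsection{An exact law}\label{sec:law}

Write $h=s\log L$, $\ell=\log(1/\delta)$, and $b(U)=h|U|+\ell$. Define
\begin{equation}\label{eq:lp}
V=V(\mu,\ell)=\min\big\{c(x):\ x\ge0,\ \ I_x(U)\ge b(U)\ \text{ for all nonempty }U\subseteq[k]\big\}.
\end{equation}
Each group of events must receive $h$ nats per member to locate its cues and $\ell$ further nats to confirm them. The
error of this description is measured by $\omega$, where
\[
H=h+\frac\ell k,\qquad y=s\log(2ks)+\log(24kH),\qquad \omega=\frac yH .
\]

\begin{theorem}[Exact cost of certification]\label{thm:main}
For all $L,k,s,\delta$, all prices, and every forecast $\mu$,
\[
(1-2\delta-2\sqrt\omega)\,(V+c_v)\ \le\ C^\star(\mu)\ \le\ \big(1+O(\sqrt\omega)\big)V+c_v ,
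\]
and $\omega\le7$. In particular, $C^\star(\mu)/(V+c_v)\to1$ along every sequence of instances with $\delta\to0$ and
$\log(2ks)=o\big(\log L+\ell/(ks)\big)$, however the prices and forecasts vary.
\end{theorem}

The limit covers fixed $L$ with $\delta\to0$. It also covers $L\to\infty$ with $ks=L^{o(1)}$ and $\delta\to0$ at any
speed. The lower bound allows purchases that depend on the reports and on earlier replies. The learner below fixes its
purchases at the start of each round, so such dependence has no first-order value.

For the lower bound, replace the events in $U$ by fair coins. The resulting law is a limit of worlds with conflicting
optimal policies, so a sound learner stops under it with probability at most $2\delta$. This probability is shared among
about $e^{h|U|}$ answers, which explains why the two terms of $b(U)$ add.

\subsection{A matching learner}\label{sec:learner}

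A union bound over candidate tuples $(S_1,\dots,S_k)$ would pay up to $ks\log k$ nats for rearrangements of the true
cues among the events. This can far exceed the allowance $h+\ell$ of a single event. We take the union bound over
candidates for $T$ alone, and use a small independent sample to divide each candidate among the events. A complete
division may be too expensive. The next lemma shows that a coarse one is enough.

\begin{lemma}[Block structure]\label{lem:block}
Let $x$ be a plan and $0<\zeta\le1$. There are an ordered partition of $[k]$ into \emph{blocks}, a family of
\emph{readable} probes, a \emph{key} probe $Q_\beta$ for each block $\beta$, and a plan $x'$ such that:
\begin{enumerate}
\item[(i)] every readable probe is a union of blocks;
\item[(ii)] $c(x')\le(1+4\zeta)c(x)$, and for every $U$ the readable probes of $x'$ alone carry information at least
$I_x(U)$;
\item[(iii)] $Q_\beta$ is the union of $\beta$ and some earlier blocks. Either $\beta=\{j\}$, $Q_\beta$ is its audit
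probe, and $\alpha_j\le r_j/\zeta$; or $Q_\beta$ is a residual probe and $\phi(Q_\beta)\le\min_{j\in\beta}r_j/\zeta$.
\end{enumerate}
\end{lemma}

\begin{algo}[One round of sorting and testing, with inputs $\mu$ and $\ell$]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Plan.} Set $\zeta=\min\{\sqrt\omega,\frac14\}$ and $\lambda=(1+\omega+2\omega/\zeta)/(1-\zeta)^2$. Apply
Lemma~\ref{lem:block} to an optimal plan of \eqref{eq:lp}.
\item \emph{Polarity.} If $x'$ audits every event with total weight at least $\zeta H$, read $\sigma$ from one episode of
design $([k],1)$, or reuse such an episode from an earlier round, and set $\Sigma=\{\sigma\}$. Otherwise choose an event
$j_0$ of smaller audit weight, declare its audit probe unreadable, and set $\Sigma=\{\pm1\}$.
\item \emph{Sort.} Observe each key probe $n_\beta=\lceil8y|\beta|/g_{Q_\beta}^2\rceil$ times. The audit keys share one
run of episodes, in which event $j$ is audited during the first $n_{\{j\}}$. For each $\hat T\subseteq[L]$ with
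$|\hat T|\le ks$, go through the blocks in order. Let $\hat S(\beta)$ be a set $R\subseteq\hat T$, $|R|\le s|\beta|$, that
maximizes the absolute empirical mean of
\[
W_{Q_\beta}\,\chi_R(X)\prod_{\text{blocks }\beta'\subseteq Q_\beta\setminus\beta}\chi_{\hat S(\beta')}(X).
\]
Keep $\hat T$ if the sets $\hat S(\beta)$ are disjoint with union $\hat T$. Extend $\hat S$ to unions of blocks by
taking unions.
\item \emph{Test.} For each $D$, run an independent $\mathrm{Poisson}(\lambda x'_D)$ number of fresh episodes. For kept
$\hat T$ and $\hat\sigma\in\Sigma$, sum over the observed readable probes that meet $U$:
\[
Z_U(\hat T,\hat\sigma)=\sum\log\big(1+g_q\hat\sigma_qW_q\chi_{\hat S(q)}(X)\big),\qquad \log0=-\infty .
\]
Here $\hat\sigma_q$ is $1$ for audit probes and $\hat\sigma$ for residual probes.
\item \emph{Decide.} If some pair has $Z_U(\hat T,\hat\sigma)\ge b(U)+y|U|$ for all nonempty $U$, return the policy
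$\hat\sigma\chi_{\hat T}$ of any such pair. Otherwise abstain.
\end{enumerate}
\end{algo}

\begin{proposition}[One round]\label{prop:round}
(a) In every world, Algorithm~\ref{alg} returns a suboptimal policy with probability at most $e^{-\ell}$.
(b) In every world of $\cM_\mu$, it abstains with probability at most $1/(4H)$.
(c) In every world, its expected charge is at most $(1+O(\sqrt\omega))V$, apart from the verification in step~2.
\end{proposition}

The learner of Theorem~\ref{thm:main} runs rounds $i=1,2,\dots$ with inputs $(i^{-1/k}\mu,\ \ell+i\log2)$ until one
returns a policy. The forecasts shrink to zero, so it stops almost surely in every world.

\subsection{Lower bounds at positive regret}\label{sec:tol}

Let $\cM^=_\mu$ be the finite set of worlds with $\mu^M=\mu$ and $|S_j|=s$ for all $j$. The next result uses Wang's
regret target $g/8$. It shows that the order of the charge does not come from worlds with vanishing reliabilities.

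\begin{theorem}[Positive regret]\label{thm:tol}
Suppose a learner has $\Prb_M\{\tau<\infty,\ \Reg_M(\hat\pi)>g/8\}\le\delta$ for all $M\in\cM^=_\mu$. Let $\bar C$ be
its expected charge averaged over $\cM^=_\mu$.
\begin{enumerate}
\item[(i)] $\bar C\ge(1-2\delta-2\sqrt\omega-\ell/h)(V+c_v)$.
\item[(ii)] If the guarantee holds on all of $\cM_{\mu/2}$ and $L\ge(ks)^2$, then $\bar C\ge(V+c_v)/42$. For a learner
confined to a subfamily of designs, $V$ may be computed over that subfamily.
\end{enumerate}
In particular, $C^\star(\mu)=\Theta(V+c_v)$ whenever $L\ge(ks)^2$.
\end{theorem}

By (i), when $\ell=o(h)$ the leading constant of Theorem~\ref{thm:main} cannot be improved even by a learner that knows
the reliabilities exactly and accepts regret $g/8$.

\section{Consequences: crossover prices, mixtures, and adaptation}\label{sec:cons}

With $\mu_{\min}=\min_j\mu_j$ and the convention $\phi(\varnothing)=0$, define the prices of finding and of confirming
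the cues:
\[
\pf=\frac{c_0}{\mu_{\min}^2}+\sum_jr_j,\qquad
\pc=\frac{c_0}{\mu_{\min}^2}+\min_{F\subseteq[k]}\Big\{\phi(F)+\sum_{j\notin F}\alpha_j\Big\}.
\]

\begin{theorem}[Closed form]\label{thm:closed}
$\frac1{14}(h\pf+\ell\pc)\le V\le2(h\pf+\ell\pc)$. Moreover, $H\pf\le3V$.
\end{theorem}

Search is paid event by event, each at its cheapest rate. Confirmation can be shared: up to a constant factor, one
residual probe checks all the events that are not checked by their own audits.

\begin{corollary}[Two crossover prices and the gain from mixing]\label{cor}
In (ii)--(iv), let $L\ge(ks)^2$ and $\mu=\gamma\one$. Call a learner \emph{pure} if it audits all events in every
episode, or if it never audits. Both of Wang's routes are pure.
\begin{enumerate}
\item[(i)] \textup{(Costly verifier.)} If $c_v\ge\sum_jc_j$, then
$V=(h+\ell)\big(c_0/\psi(\mu_{\min})+\sum_jc_j/\psi(\mu_j)\big)$.
\item[(ii)] \textup{(Equal prices.)} If every $c_j=c_a$, then
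$C^\star=\Theta\big(\min\{\pa,k\po\}h+\min\{\pa,\po\}\ell+c_v\big)$.
\item[(iii)] \textup{(Between the crossovers.)} If also $\pa=\sqrt k\,\po$ and $\ell=\sqrt k\,h$, every sound pure
learner has worst-case expected charge $\Omega(\sqrt k\,C^\star)$ on $\cM_\mu$.
\item[(iv)] \textup{(Unequal prices.)} If $c_k=\gamma^{-2(k-1)}$ and all other prices are $1$, then
$C^\star=O(k\gamma^{-2}(h+\ell))$, while every sound pure learner has worst-case expected charge
$\Omega(\gamma^{-2k}(h+\ell))$.
\end{enumerate}
\end{corollary}

Part (i) covers the default prices of Wang's experiments. At those prices the asymptotically optimal number of audited
episodes per nat is $1/\psi(\gamma)\le2\gamma^{-2}$. The corresponding coefficient in Wang's upper bound exceeds
$32\gamma^{-2}$.

Wang's routes need no forecast, whereas Algorithm~\ref{alg} does. The last theorem describes the effect of withholding
$\gamma$.

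\begin{theorem}[Unknown reliability bound]\label{thm:adapt}\leavevmode
\begin{enumerate}
\item[(i)] For all prices there is one sound learner such that, for every $\gamma\in(0,1]$ and $M\in\cM_{\gamma\one}$,
\[
\E_M[C]\le O\big(V(\gamma\one,\ \ell+\log\log(e^2/\gamma))\big)+c_v .
\]
\item[(ii)] Let $k=2$, $s=1$, $c_0=c_v=1$, $c_1=c_2=3$, and $\delta=1/\log L$. For all large $L$, every sound learner
has $\sup_{M\in\cM_{\gamma\one}}\E_M[C]\ge1.01\,C^\star(\gamma\one)$ for at least one $\gamma\in\{\frac12,1\}$.
\end{enumerate}
\end{theorem}

In (ii), the first $\frac12\log L$ episodes look like pure noise under both values of $\gamma$. The learner must
therefore spend a constant fraction of its charge before it can tell which design is best. We have not optimized the
number $1.01$.

\section{Discussion}\label{sec:disc}

\paragraph{Summary.}
In the hidden-event class, one linear program prices both the search for the cues and their confirmation. It gives the
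leading constant of the optimal charge and identifies the best mixture of audits and verification at any prices.

\paragraph{Scope.}
The results concern charge and not running time: Algorithm~\ref{alg} enumerates all candidate unions and all subsets of
events. Wang's upper bound also treats deployment audits and a noisy verifier, which we do not address. For
$L<(ks)^2$ our upper bounds remain valid, but we have not shown them to be tight at moderate confidence.

\paragraph{Future directions.}
Besides those cases, two questions remain. One is the leading constant at positive regret when $\ell$ is not small
compared with $h$. The other is the factor lost by adapting to an unknown vector of unequal reliabilities, since
Theorem~\ref{thm:adapt}(i) adapts only to their common lower bound.

\appendix
\section{Proofs}\label{app}

\paragraph{Roadmap.}
Appendix~\ref{app:facts} collects elementary facts. Appendix~\ref{app:lower} shows that the expected design counts of
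any learner nearly satisfy \eqref{eq:lp}, which gives the lower bounds. Appendices~\ref{app:closed} and~\ref{app:block}
analyse the program and use no probability. Appendices~\ref{app:round} and~\ref{app:upper} apply them to the learner.
The last two subsections prove the consequences.

\subsection{Notation and standard facts}\label{app:facts}

Since $L\ge3$, we have $H>1$. Also $s\log(2ks)\le2h$, $\log k\le h$, and $\log(24H)\le4H$. Hence
\begin{equation}\label{eq:basic}
1/H\le\omega\le7,\qquad b(U)\ge H|U|,\qquad y|U|\le\omega\,b(U).
\end{equation}
The quantity $\omega$ decreases in $\ell$, and both $\zeta$ and $\omega/\zeta$ in Algorithm~\ref{alg} are
$O(\sqrt\omega)$.

The series $\psi(m)=\sum_{n\ge1}m^{2n}/(2n(2n-1))$ shows that $\psi(m)/m^2$ increases on $(0,1]$ and that
$m^2/2\le\psi(m)\le m^2$. Rescaling a feasible plan then gives, for $\theta\in(0,1]$ and $t\ge0$,
\begin{equation}\label{eq:scale}
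V(\theta\mu,\ell)\le2\theta^{-2k}V(\mu,\ell),\qquad V(\mu,\ell+t)\le\Big(1+\frac t{h+\ell}\Big)V(\mu,\ell).
\end{equation}

If a sign $N$ has mean at least $m\in(0,1]$ and $0<\zeta<1$, then
\begin{equation}\label{eq:mgf}
\E(1+mN)^{-\zeta}\le\tfrac12\big[(1+m)^{1-\zeta}+(1-m)^{1-\zeta}\big]\le1-\zeta(1-\zeta)\psi(m).
\end{equation}
The first inequality is monotonicity in $\E N$. The second follows from the binomial series, because for $n\ge1$
\[
\binom{1-\zeta}{2n}=-\frac{\zeta(1-\zeta)\prod_{i=1}^{2n-2}(i+\zeta)}{(2n)!}\le-\frac{\zeta(1-\zeta)}{2n(2n-1)}.
\]

Finally, if $(T,\sigma)\ne(T',\sigma')$ and $|f|\le1$, then
\begin{equation}\label{eq:conflict}
\sigma\E[f\chi_T]+\sigma'\E[f\chi_{T'}]\le\E|\sigma\chi_T+\sigma'\chi_{T'}|\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} (lower bound) and Theorem~\ref{thm:tol} (positive regret)}\label{app:lower}

Consider a learner that satisfies the hypothesis of Theorem~\ref{thm:tol}, as every sound learner does. We may assume
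$\bar C<\infty$. Then $\E_M\tau<\infty$ on $\cM^=_\mu$, because $c_0>0$. Let $x^M_D$ be the expected number of episodes
in world $M$ whose realized design is $D$, and let $x$ be the average of $x^M$ over $\cM^=_\mu$. Thus $\bar C=c(x)$. Put
\[
n_v=\sum_{A}x_{(A,1)},\qquad
m_U=\binom{L-s(k-|U|)}{s|U|}\ge\Big(1+\frac{L-ks}{s|U|}\Big)^{s|U|}\ge\Big(\frac L{ks}\Big)^{s|U|}.
\]

\begin{lemma}[Information constraints]\label{lem:info}
We have $n_v\ge1-2\delta$. For every nonempty $U$:
\begin{enumerate}
\item[(a)] $I_x(U)\ge(1-\delta)\log m_U-\log2$;
\item[(b)] if the learner is sound, $I_x(U)\ge(1-\delta)\log\big(m_U/(2\delta)\big)-\log2$;
\item[(c)] if the regret guarantee holds on $\cM_{\mu/2}$, then $I_x(U)\ge\ell/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE_{T,\sigma}$ be the event that the learner stops and its output has $\sigma\E[f\chi_T]\ge\frac34$. These events
are disjoint by \eqref{eq:conflict}. By \eqref{eq:reg}, the event that matches a world of $\cM^=_\mu$ has probability at
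least $1-\delta$ in that world.

\emph{Verification.} Transcripts without a verification have the same probabilities under both polarities. Those that
stop outside $\cE_{T,\sigma}$ are errors under $\sigma$, and those that stop inside it are errors under $-\sigma$. So
the learner stops without verifying with probability at most $2\delta$, and $n_v\ge1-2\delta$.

\emph{Change of measure.} Fix $M\in\cM^=_\mu$. Let $M'$ differ from $M$ only in the cues and reliabilities of the events
in $U$, with the new reliabilities in $[0,\frac12]$. The probes of an episode involve disjoint sets of noises. Given
everything seen before its purchase, a probe $q$ is therefore a sign of mean $\sigma_qg_q\chi_{S(q)}(X)$ in $M$, and the
analogous formula holds in $M'$. The reports, the learner's choices, and a verification after $k$ audits have the same
conditional laws in both worlds. The log-likelihood ratio is thus a sum over the purchased probes that meet $U$, with
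terms that are bounded under $\Prb_M$. Optional stopping and the log-sum inequality give, for every event
$\cE\subseteq\{\tau<\infty\}$ determined at stopping,
\begin{equation}\label{eq:com}
\E_M\sum_{\text{purchased }q:\ q\cap U\ne\varnothing}d_q\ \ge\ \kl\big(\Prb_M(\cE),\Prb_{M'}(\cE)\big).
\end{equation}
Here $d_q$ is the divergence between the two conditional laws of $W_q$, and $\kl$ is the binary relative entropy. The
learner need not stop under $M'$.

(a) Give the events in $U$ reliability zero and call the resulting law $\Q$. It depends only on $\sigma$ and
$(S_j)_{j\notin U}$. Under $\Q$ every probe that meets $U$ is fair, so $d_q=\psi(g_q)$ whatever the reports are. Since
$\kl(p,p')\ge p\log(1/p')-\log2$,
\[
I_{x^M}(U)\ge(1-\delta)\log\frac1{\Q(\cE_{T,\sigma})}-\log2 .
\]
For uniform $M\in\cM^=_\mu$, given $\sigma$ and $(S_j)_{j\notin U}$, the set $T$ is uniform over $m_U$ values.
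Disjointness and Jensen's inequality bound the conditional average of $\log(1/\Q(\cE_{T,\sigma}))$ below by
$\log(m_U/\Q\{\tau<\infty\})$. This proves (a).

(b) It is enough to show $\Q\{\tau<\infty\}\le2\delta$. As $m_U\ge2$, we can complete $(S_j)_{j\notin U}$ in two ways
with different unions $T_1$ and $T_2$. In each completion let the reliabilities on $U$ decrease to zero. For fixed $n$,
the law of the first $n$ episodes converges to $\Q$ in total variation. Soundness gives
$\Q\{\tau\le n,\ \hat\pi\ne\sigma\chi_{T_i}\}\le\delta$ for $i=1,2$. Add the two bounds and let $n\to\infty$.

(c) By monotonicity in $U$, take $U=\{j\}$. Form $M'$ by halving $\mu_j$ and exchanging one element of $S_j$ for a
coordinate outside $T$. Regret at most $g/8$ in $M'$ requires correlation at least $\frac12$ with its optimal policy,
which \eqref{eq:conflict} excludes on $\cE_{T,\sigma}$. Hence $\Prb_{M'}(\cE_{T,\sigma})\le\delta$. A probe containing
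$j$ has means $m=\pm g_q$ and $m'=\pm g_q/2$ in the two worlds. Bounding the divergence by the $\chi^2$-divergence,
\[
d_q\le\frac{(m-m')^2}{1-m'^2}\le3g_q^2\le6\psi(g_q).
\]
So \eqref{eq:com} gives $6I_{x^M}(\{j\})\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac38\ell$, where we used
$\delta\le\frac14$. Average over $M$.
\end{proof}

\emph{Adding the verification price.} We claim that if $I_x(U)\ge(1-\epsilon)b(U)$ for all nonempty $U$, with
$\epsilon\ge\delta$, then
\begin{equation}\label{eq:addcv}
c(x)\ge(1-\epsilon-\delta-\sqrt\omega)(V+c_v).
\end{equation}
Assume that the coefficient is positive. If $n_v\ge\sqrt H$, then $c_v\le c(x)/\sqrt H\le\sqrt\omega\,c(x)$. Together
with $c(x)\ge(1-\epsilon)V$, this gives $(1+\sqrt\omega)c(x)\ge(1-\epsilon)(V+c_v)$, which implies \eqref{eq:addcv}. If
$n_v<\sqrt H$, delete all verifications from $x$. The price falls by $n_vc_v$, and each $I_x(U)$ falls by at most
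$\sqrt H\le\sqrt\omega\,b(U)$. Hence $c(x)\ge(1-\epsilon-\sqrt\omega)V+(1-2\delta)c_v$, which also implies
\eqref{eq:addcv}.

\emph{Conclusion.} The lower bound of Theorem~\ref{thm:main} and Theorem~\ref{thm:tol}(i) are vacuous unless
$\omega\le1$, in which case $\omega\le\sqrt\omega$. We have $\log m_U\ge h|U|-s|U|\log(ks)$ and $s\log(ks)+\log4\le y$.
By \eqref{eq:basic}, Lemma~\ref{lem:info}(b) allows $\epsilon=\delta+\omega$, and Lemma~\ref{lem:info}(a) allows
$\epsilon=\delta+\omega+\ell/h$. Both bounds now follow from \eqref{eq:addcv}.

For Theorem~\ref{thm:tol}(ii), $L\ge(ks)^2$ gives $\log m_U\ge h|U|/2$. By (c), $\log2\le\ell/2\le8I_x(U)$, so (a)
gives $9I_x(U)\ge\frac38h|U|$. Therefore $b(U)\le24I_x(U)+16I_x(U)$. The plan $40x$ is thus feasible, and it uses only
designs that the learner uses. So $V\le40\bar C$, while $n_v\ge\frac12$ gives $c_v\le2\bar C$. \qed

\subsection{Proof of Theorem~\ref{thm:closed} (closed form)}\label{app:closed}

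\emph{Upper bound.} By nesting the audit sets, any audit weights $(n_j)$ can be bought at total price
$c_0\max_jn_j+\sum_jn_jc_j$. For the search, give event $j$ audit weight $2h/\mu_j^2$ if $\alpha_j\le\rho_j$. Otherwise
give weight $2h/g_F^2$ to a residual probe $F\ni j$ with $\phi(F)=\rho_j$. Each event receives $h$ nats from probes
reserved for it, so $I(U)\ge h|U|$ at price at most $2h\pf$. For the confirmation, take the minimizer $F$ in $\pc$.
Give it weight $2\ell/g_F^2$ if it is nonempty, and give each $j\notin F$ audit weight $2\ell/\mu_j^2$. Then
$I(U)\ge\ell$ at price at most $2\ell\pc$. The sum of the two plans is feasible.

\emph{Search.} Let $x$ be optimal. An episode has at most one probe containing $j$, and that probe carries at most
$\mu_j^2$ nats. Hence
\begin{equation}\label{eq:c0}
(h+\ell)\,c_0/\mu_{\min}^2\le V .
\end{equation}
With $U_t=\{j:r_j>t\}$, feasibility gives
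\[
H\sum_jr_j=\int_0^\infty H|U_t|\,dt\le\int_0^\infty I_x(U_t)\,dt=\sum_Dx_D\sum_{q\text{ of }D}\psi(g_q)\max_{j\in q}r_j .
\]
An audit probe $\{j\}$ contributes at most $\mu_j^2\alpha_j=c_j$ to the inner sum. A residual probe $F$ contributes at
most $g_F^2\phi(F)=c(D)$. The right side is therefore at most $2V$, and $H\pf\le3V$.

\emph{Confirmation.} Let $n_j$ be the audit weight of $j$ in $x$, and let $J=\{j:n_j\mu_j^2<\ell/2\}$. Then
$\ell\sum_{j\notin J}\alpha_j\le2\sum_jn_jc_j\le2V$. If $J$ is empty, the choice $F=\varnothing$ gives $\ell\pc\le3V$.

Otherwise put $z_F=g_F^2\,x_{([k]\setminus F,1)}$ for nonempty $F$. Then $\sum_Fz_F\phi(F)\le V$, and
$\sum_{F\ni j}z_F\ge\ell/2$ for each $j\in J$. Let $p$ be the least number with $\sum_{F:P(F)\le p}z_F\ge\ell/4$. By
averaging, some $F^*$ has $P(F^*)\le p$ and $\ell\phi(F^*)\le4V$. The sets with $P(F)<p$ have total $z$-weight below
$\ell/4$. So each $j\in J$ lies in sets with $P(F)\ge p$ of total $z$-weight at least $\ell/4$. Each of these has
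$\phi(F)\ge p/\mu_j^2$, whence $\ell/\mu_j^2\le4V/p$. It follows that
\[
\ell\sum_{j\in J\setminus F^*}\alpha_j\le\frac{4V}p\sum_{j\notin F^*}c_j\le4V .
\]
With \eqref{eq:c0}, $\ell\pc\le(1+2+4+4)V$. Adding $h\pf\le3V$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:block} (block structure)}\label{app:block}

\emph{Log-submodularity.} For intersecting sets $F$ and $F'$, let $p=P(F\cup F')$, $u=\sum_{j\in F'\setminus F}c_j$, and
$u'=\sum_{j\in F\setminus F'}c_j$. Then
\[
P(F\cup F')P(F\cap F')=p(p+u+u')\le(p+u)(p+u')=P(F)P(F').
\]
Since $g_{F\cup F'}g_{F\cap F'}=g_Fg_{F'}$, we obtain $\phi(F\cup F')\phi(F\cap F')\le\phi(F)\phi(F')$.

\emph{A chain.} Let $G=\{j:\rho_j<\zeta\alpha_j\}$ be the set of events that are much cheaper to learn by verification.
Call a nonempty $F$ \emph{efficient} if $\phi(F')\ge\zeta\phi(F)$ for all $F'\supseteq F$. For each $j$ choose
$F_j\ni j$ with $\phi(F_j)=\rho_j$. The sets $F_j$ and $[k]$ are efficient. For efficient $F\ni j$,
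\begin{equation}\label{eq:cap}
\phi(F\cap F_j)\le\frac{\phi(F)\phi(F_j)}{\phi(F\cup F_j)}\le\frac{\rho_j}\zeta .
\end{equation}
If moreover $j\in G$, then $P(F)/\mu_j^2\le\phi(F\cap F_j)<\alpha_j$, so $c_j>P(F)$. Conversely, $j\notin F$ implies
$c_j\le P(F)$. Every efficient set therefore satisfies
\[
F\cap G=\{j\in G:c_j>P(F)\}.
\]
These intersections are nested. List the nonempty ones as $G_1\subsetneq\dots\subsetneq G_m=G$, and put
$G_0=\varnothing$; if $G$ is empty, then $m=0$.

(i) The blocks are the singletons outside $G$, followed by the layers $G_i\setminus G_{i-1}$ in order. The readable
probes are the audit probes outside $G$ and the efficient residual probes. Each is a union of blocks.

(ii) Start from $x$. For each unit of weight of an unreadable probe $q$ in $x$, add weight $\psi(g_q)/\psi(g_{F'})$ to
the design whose residual probe is an efficient set $F'\supseteq q$. This restores the information of $q$ for every $U$
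that meets $q$, at price at most $2g_q^2\phi(F')$. For an audit of $j\in G$, take $F'=F_j$, so the price is at most
$2\zeta c_j$. For an inefficient residual probe $F$, let $F'$ minimize $\phi$ over the supersets of $F$. Then $F'$ is
efficient and $\phi(F')<\zeta\phi(F)$, so the price is at most $2\zeta P(F)$. The total added price is at most
$4\zeta c(x)$.

(iii) For $j\notin G$ the key is the audit probe, and $\alpha_j\le r_j/\zeta$ by the definition of $G$. For a layer
$\beta=G_i\setminus G_{i-1}$, choose $j\in\beta$ with least $\rho_j$ and an efficient $F$ with $F\cap G=G_i$. Put
$Q_\beta=F\cap F_j$. The set $F_j\cap G$ belongs to the chain and contains $j$, so it contains $G_i$. Hence
$Q_\beta\cap G=G_i$, and $Q_\beta$ consists of $\beta$ and earlier blocks. The bound on $\phi(Q_\beta)$ is
\eqref{eq:cap}, because $r_{j'}=\rho_{j'}$ for all $j'\in G$. \qed

\subsection{Proof of Proposition~\ref{prop:round} (one round)}\label{app:round}

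\paragraph{(a) Soundness.}
Fix any world and condition on the data of steps 2 and 3. Each kept $\hat T$ now has a fixed division $\hat S$, which
need not be correct.

Suppose $\hat T\ne T$. Call a block \emph{bad} if $\hat S(\beta)\not\subseteq T$ or $S(\beta)\not\subseteq\hat T$, and
let $U$ be the union of the bad blocks. Then $U$ is nonempty, and both $u=|\hat T\setminus T|$ and
$u'=|T\setminus\hat T|$ are at most $s|U|$. If a union of blocks $B$ contains a bad block, then $\hat S(B)\ne S(B)$,
because $\hat S(B)\subseteq\hat T$ and $S(B)\subseteq T$.

One test episode multiplies $e^{Z_U}$ by
\[
\prod_q\big(1+g_q\hat\sigma_q\sigma_qN_q\,\chi_{S(q)}(X)\chi_{\hat S(q)}(X)\big),
\]
where the probes $q$ are disjoint unions of blocks, each containing a bad block. Expand the product. Every term other
than $1$ is a function of the noises times $\chi_{S(B)}\chi_{\hat S(B)}$, where $B$ is a nonempty union of these probes.
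Such a term has mean zero, since $X$ is uniform and independent of the design and the noises. Hence $\E e^{Z_U}=1$. By
Markov's inequality, the pair $(\hat T,\hat\sigma)$ passes with probability at most
\[
e^{-\ell-(h+y)|U|}\le\frac{e^{-\ell}}{24}\,L^{-u}(ks)^{-u'} .
\]
At most $L^u(ks)^{u'}/(u!\,u'!)$ sets $\hat T$ have given values $(u,u')$. Summing over $u$, $u'$, and $\hat\sigma$
gives probability at most $2e^2e^{-\ell}/24$.

The only other wrong pair is $(T,-\sigma)$. It is tested only when step 2 has chosen $j_0$. Then $Z_{\{j_0\}}$ involves
only residual probes, at most one per episode. Each contributes the factor $1-g_qN_q\chi_{S(q)}\chi_{\hat S(q)}$ to
$e^{Z_{\{j_0\}}}$, and this factor has mean at most $1$. So the pair passes with probability at most $e^{-\ell}/24$.
Since $2e^2+1<24$, (a) follows.

\paragraph{(b) Abstention.}
Let $M\in\cM_\mu$ and consider $\hat T=T$. Evaluate the statistic of step 3 with the true sets $S(\beta')$ for the
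earlier blocks. Its mean has absolute value at least $g_{Q_\beta}$ at $R=S(\beta)$ and is zero at every other $R$. There
are at most $(2ks)^{s|\beta|}$ choices of $R$. By Hoeffding's inequality, the probability that some empirical mean
deviates by $g_{Q_\beta}/2$ or more is at most
\[
2(2ks)^{s|\beta|}\exp(-n_\beta g_{Q_\beta}^2/8)\le2(24kH)^{-|\beta|}\le\frac1{12kH}.
\]
Outside an event of probability $1/(12H)$, induction over the blocks gives $\hat S(\beta)=S(\beta)$ for all $\beta$.

With this division, the pair $(T,\sigma)$ scores $\log(1+g_qN_q)$ on each readable probe. Consider a family of readable
probes with at most one member in each design. Let $I$ be its information under $x'$ and $Z$ its total score. The
Poisson generating function and \eqref{eq:mgf} give $\E e^{-\zeta Z}\le e^{-\zeta(1-\zeta)\lambda I}$, so
\[
\Prb\{Z<(1-\zeta)\lambda I-z/\zeta\}\le e^{-z}.
\]
Apply this with $z=y$ to each readable audit probe. For each nonempty $U$, apply it with $z=y|U|$ to the family of
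readable residual probes that meet $U$. The total failure probability is at most
\[
ke^{-y}+(1+e^{-y})^k-1\le3ke^{-y}\le\frac1{8H}.
\]
By Lemma~\ref{lem:block}(ii), the readable information on $U$ is at least $b(U)$ before step 2. That step removes at
most $\zeta H\le\zeta b(U)$. Adding the audit and residual scores and using \eqref{eq:basic}, we get for all $U$ at once
\[
Z_U(T,\sigma)\ge(1-\zeta)^2\lambda\,b(U)-2y|U|/\zeta\ge(1+\omega)b(U)\ge b(U)+y|U| .
\]
The round therefore abstains with probability at most $1/(12H)+1/(8H)\le1/(4H)$.

\paragraph{(c) Charge.}
Step 4 has expected charge $\lambda c(x')\le\lambda(1+4\zeta)V=(1+O(\sqrt\omega))V$. In step 3,
$n_\beta\le9y|\beta|/g_{Q_\beta}^2$. By Lemma~\ref{lem:block}(iii) and Theorem~\ref{thm:closed}, this step costs at most
\[
9y\Big(\frac{c_0}{\mu_{\min}^2}+\frac1\zeta\sum_jr_j\Big)\le\frac{9y}\zeta\,\pf\le\frac{27\omega}\zeta\,V .
\]
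If step 2 buys an episode, then $c(x')\ge\zeta H(c_0+\sum_jc_j)$. Apart from $c_v$, that episode costs at most
$2V/(\zeta H)\le2\omega V/\zeta$. Since $\omega/\zeta=O(\sqrt\omega)$, (c) follows. \qed

\subsection{Proof of Theorem~\ref{thm:main} (upper bound)}\label{app:upper}

Run rounds $i=1,2,\dots$ with inputs $(i^{-1/k}\mu,\ \ell+i\log2)$. Their error probabilities sum to at most $\delta$,
so the learner is sound. The rounds use fresh data, except for the exactly known polarity, so
Proposition~\ref{prop:round} applies to each conditionally on the past. In any world, all late rounds have a valid
forecast and abstain with probability at most $\frac14$, so the learner stops almost surely.

Increasing $\ell$ increases $H$ and decreases $\omega$. On $\cM_\mu$, round $i$ is therefore reached with probability at
most $(4H)^{1-i}$. By \eqref{eq:scale}, round 1 has expected charge at most $(1+O(\sqrt\omega))(1+1/H)V$, and round
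$i\ge2$ has expected charge $O(i^3V)$. The later rounds contribute $O(V/H)$ in total, and $1/H\le\sqrt\omega$. The
verification of step 2 is bought at most once. \qed

\subsection{Proof of Corollary~\ref{cor} (crossover prices and mixing)}

(i) The design $([k],0)$ costs no more than any verified design. It also carries at least as much information on every
$U$, because $g_F\le\mu_j$ for $j\in F$. So some optimal plan never verifies. For such plans the singleton constraints
read $n_j\ge(h+\ell)/\psi(\mu_j)$, and they imply all the others. The price is at least
$c_0\max_jn_j+\sum_jn_jc_j$, which nested audit sets attain.

(ii) We use $C^\star=\Theta(V+c_v)$ and Theorem~\ref{thm:closed}. Every nonempty $F\ne[k]$ has
$\phi(F)\ge c_a\gamma^{-2}$, so $r_j=\min\{c_a\gamma^{-2},\po\}$. Since $c_0\gamma^{-2}\le\min\{\pa,\po\}$,
\[
\min\{\pa,k\po\}\le\pf\le2\min\{\pa,k\po\},\qquad \pc\le2\min\{\pa,\po\}.
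\]
For $|F|=n\ge1$, $\phi(F)=(c_0+c_v+(k-n)c_a)\gamma^{-2n}$ is log-concave in $n$, so it is least at $n=1$ or $n=k$. It
equals $\po$ at $n=k$, and for $k\ge2$ it is at least $\pa/2$ at $n=1$. The choice $F=\varnothing$ in $\pc$ gives $\pa$.
Hence $\pc\ge\frac12\min\{\pa,\po\}$.

(iii) and (iv). Over fully audited designs, \eqref{eq:lp} has value at least $(c_0+\sum_jc_j)\gamma^{-2}(h+\ell)$. Over
designs without audits, it has value at least $\po(kh+\ell)$. Theorem~\ref{thm:tol}(ii) turns these into lower bounds
for pure learners. In (iii) both values are at least $k\po h$, while (ii) and $c_v\le\po$ give
$C^\star=O(\sqrt k\,\po h)$. In (iv) both are at least $\gamma^{-2k}(h+\ell)$, while weight $2\gamma^{-2}(h+\ell)$ on the
design $([k-1],1)$, of price $k+1$, is feasible. \qed

\subsection{Proof of Theorem~\ref{thm:adapt} (unknown reliability bound)}

(i) We use a standard doubling of the budget. For $i\ge0$ let $\ell_i=\ell+2\log(i+2)$, and put $V_0=V(\one,\ell_0)$.
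By \eqref{eq:scale}, $V(\cdot,\ell_{i+1})\le2V(\cdot,\ell_i)$. The function $t\mapsto V(t\one,\ell_i)$ is continuous and
nonincreasing on $(0,1]$, and it diverges at zero by \eqref{eq:c0}. So there is a least $\gamma_i\in(0,1]$ with
$V(\gamma_i\one,\ell_i)\le2^iV_0$, and $\gamma_{i+1}\le\gamma_i$. Run rounds with inputs $(\gamma_i\one,\ell_i)$ until
one returns a policy. This learner is sound because $\sum_ie^{-\ell_i}\le\delta$.

Let $i^*$ be the first index with $\gamma_i\le\gamma$. By \eqref{eq:scale},
$V(\gamma\one,\ell_i)\le2\gamma^{-2k}(1+2\log(i+2))V_0$, so $i^*=O(k\log(e/\gamma))$. Round $i$ has expected charge
$O(2^iV_0)$. From $i^*$ on, it abstains with probability at most $\frac14$ on $\cM_{\gamma\one}$. The total expected
charge is therefore $O(2^{i^*}V_0)+c_v$. Minimality of $i^*$ gives $2^{i^*}V_0\le2V(\gamma\one,\ell_{i^*})$, and this
also holds if $i^*=0$. Finally, $\ell_{i^*}=\ell+O(\log k+\log\log(e^2/\gamma))$ and $\log k\le h$, so \eqref{eq:scale}
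gives the stated bound.

(ii) Here $\ell=o(h)$ and $\delta,\omega\to0$. Put $p_1=2/\psi(1)$ and $p_{1/2}=5/(2\psi(\frac12))$, so that
$p_1+p_{1/2}<23$. At $\gamma=1$, weight $(2h+\ell)/\psi(1)$ on $(\varnothing,1)$ is feasible. At $\gamma=\frac12$, weight
$(h+\ell)/\psi(\frac12)$ on $(\{1\},1)$ is feasible. Theorem~\ref{thm:main} gives
$C^\star(\gamma\one)\le2hp_\gamma+o(h)$ in both cases.

Define the excess price $e_\gamma(D)=c(D)-p_\gamma I_D([2])$, with the information computed at $\gamma$. Using
$\psi(\frac14)\le\frac14\psi(\frac12)$, its values are:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$(|A|,v)$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$ & $(2,0)$ & $(2,1)$\\
\midrule
$e_1$ & $1$ & $0$ & $2$ & $1$ & $3$ & $4$\\
$e_{1/2}$ & $1$ & $\in[11/8,2]$ & $3/2$ & $0$ & $2$ & $3$\\
\bottomrule
\end{tabular}
\end{center}
Thus $0\le e_\gamma\le4$ and $e_1+e_{1/2}\ge1$. Let $n=\lfloor h/2\rfloor$, let $D_i$ be the design of episode $i$, and
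let $\E_\gamma$ average over $\cM^=_{\gamma\one}$. We may assume that both averaged charges are finite.
Lemma~\ref{lem:info}(a) with $U=[2]$ gives
\begin{equation}\label{eq:excess}
\E_\gamma[C]\ge2hp_\gamma-o(h)+\E_\gamma\sum_{i\le n\wedge\tau}e_\gamma(D_i).
\end{equation}

Given $\sigma$, the last sum is a function of the learner's seed and of the reports and events of the first $n$
episodes. Let $\Q$ be the law in which both events are fair coins, and let $S,S'$ be independent uniform cue pairs. The
density of the mixture over cues with respect to $\Q$ has second moment
\[
\E_{S,S'}\Big[\E_X\prod_{j=1}^2\big(1+\gamma^2\chi_{S_j}(X)\chi_{S'_j}(X)\big)\Big]^n\le1+\frac4L\,4^n=1+o(1).
\]
Indeed, the bracket is always at most $4$, and it equals $1$ unless the two pairs share a coordinate, which has
probability at most $4/L$. Both mixtures are thus within $o(1)$ of $\Q$ in total variation. We may replace $\E_\gamma$
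by $\E_\Q$ in the last term of \eqref{eq:excess} at a loss of $o(h)$.

The proof of Lemma~\ref{lem:info}(b) showed that $\Q\{\tau<\infty\}\le2\delta$, so
$\E_\Q[n\wedge\tau]\ge(1-2\delta)n$. Adding \eqref{eq:excess} for the two values of $\gamma$,
\[
\E_1[C]+\E_{1/2}[C]\ge2h(p_1+p_{1/2})+\tfrac h2-o(h)
\ge\big(1+\tfrac1{92}-o(1)\big)\big(C^\star(\one)+C^\star(\tfrac12\one)\big).
\]
The error terms do not depend on the learner, and $\frac1{92}>0.01$. \qed

\end{document}
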